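# WHAT THE LINK COSTS IN DUELING SUBMODULAR MINIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In dueling submodular minimization, a link function turns the value gap between two sets into a noisy verdict. For a known sigmoid link, recent work prices the reconstruction of a Lovász subgradient and reaches error $O(\min\{n^{2/3}T^{-1/3},n^{3/2}T^{-1/2}\})$ with $T$ duels. We strengthen both results. For reconstruction, we determine the large-budget minimax error up to a universal constant, allowing biased estimators and any subgradient. Saturation of the link turns out to be an additive cost. For minimization, the link need not be known. One algorithm, given only $n$ and $T$, attains the same rate at every budget for every link with a positive Lipschitz derivative, with no logarithmic loss. Beyond a budget polynomial in $n$, the problem is equivalent up to universal constants to minimization from noisy values, scaled by the slope of the link at zero.

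## 1 INTRODUCTION

A learner who asks which of two sets is better seldom knows how reliable the answer is. Analyses usually assume a logistic response with a known slope. They invert this response to recover value gaps, assemble the gaps into a subgradient of the Lovász extension, and descend.

Anonymous (2026) analyzes both layers of this method. Its sensing law (Corollary 6 there) prices a canonical subgradient through the tie blocks of the query point. Its algorithm curve (Theorem 8 there) converts that price into an optimization rate. Both depend heavily on the link. For slope $b$ and range $R$, the two sides of the sensing law differ by a factor of order $e^{3bR}$, and the optimization bound carries a factor $e^{3bR/2}$. If the assumed link is wrong, inversion leaves a bias that repetition cannot remove. How much of this dependence belongs to the problem?

The answer differs between the layers. A direction must pay for saturation, and it is not identifiable when the link is unknown. A near-minimizer can still be found at the known-link rate.

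**Contributions.**

- **The sharp price of a direction.** Theorem 1 closes the $e^{3bR}$ gap at large budgets. Its lower bound covers biased estimators and arbitrary subgradients, which the earlier law excludes.
- **The curve without the link.** Our main result, Theorem 6, attains the optimized rate of the algorithm curve without knowing the link or the range.
- **The role of the slope at zero.** Theorem 7 reduces duels and noisy values to each other after a polynomial burn-in. In that regime it removes $e^{3bR/2}$ from the sigmoid bound and transfers any value-oracle rate to unknown links.

## 2 BACKGROUND

**Minimization from values and duels.** With noisy values, Ito (2019) proved error $O(n^{3/2}/\sqrt T)$ and a lower bound $\Omega(n/\sqrt T)$. The convex optimization theorem of Obozov et al. (2026) lowers the dimension exponent to $1+1/\sqrt8$, up to logarithms. Sho & Ito (2026) introduced the dueling problem with known linear and sigmoid links. The closest work is Anonymous (2026), whose tradeoff between sensing cost and rounding bias we retain.

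**Comparisons without calibration.** Saha et al. (2022) and Chen et al. (2026) handle unknown links in continuous domains by comparing nearby points. Neighboring sets can have very different values, so this approach does not apply directly here. Cohen-Addad et al. (2025) study combinatorial optimization from exact comparisons, and Fox & Woodruff (2026) solve the symmetric submodular case.

**Borrowed tools.** We use the antithetic estimator of Blanchet & Glynn (2015), online gradient descent (Zinkevich, 2003), and integration by parts in the manner of Stein (1981). Relaxing a nonlinear class to a kernel space follows Shalev-Shwartz et al. (2011). Section 6 uses precedence constraints as in Iwata et al. (2001) and the ring-family extension of Schrijver (2000).

## 3 SETTING

Let $F:2^{[n]}\to\mathbb R$ be submodular with $\max F-\min F\le R$. Fix a minimizer $S^\star$ and write $\operatorname{exc}(S)=F(S)-F(S^\star)$. A duel $(A,B)$ returns a fresh sign $Y$ with mean $\rho(F(A)-F(B))$. The sigmoid link is $\rho(u)=2\sigma(bu)-1$, where $\sigma(u)=1/(1+e^{-u})$.

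We use standard facts about the Lovász extension $f$ (Bach, 2013). It is convex, and $f(y)=\mathbb EF(\{i:y_i\ge t\})$ for $y\in[0,1]^n$ and uniform $t\in[0,1]$. Each order sorting $x$ decreasingly gives a greedy vector, consisting of the increments of $F$ along its prefixes. These vectors have $\ell_1$ norm at most $2R$, and their convex hull is $\partial f(x)$. Their uniform average is the canonical direction $q_x$.

Let $x$ have tie blocks $B_1,\dots,B_J$ in decreasing order, and put $M_x=(\sum_j\sqrt{|B_j|})^2$. Lemma 2 of Anonymous (2026), summed over blocks, gives vectors $\ell_A$ independent of $F$ with

$$q_x=\sum_A\ell_AF(A),\qquad \sum_A\ell_A=0,\qquad \sum_A\|\ell_A\|_2\le6\sqrt{M_x}.\tag{1}$$

For unknown links we take $R=1$. This requires no knowledge of $R$, since $(F,\rho)$ and $(F/R,\rho(R\,\cdot))$ generate identical responses. For an integer $\Lambda\ge1$, let $\mathcal C_\Lambda$ contain the links $\rho:[-1,1]\to[-1,1]$ with

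$$\rho(0)=0,\qquad 1/\Lambda\le\rho'\le\Lambda,\qquad \rho'\text{ is }\Lambda\text{-Lipschitz}.$$

Logistic, probit and linear links belong to such classes. Constants $C$ are universal, constants $C_\Lambda$ depend only on $\Lambda$, and both may change between lines.

## 4 WHAT A DIRECTION PAYS

### 4.1 A known sigmoid link

Consider all adaptive estimators that use at most $Q$ duels in expectation on every $F$. Let $\mathfrak S_Q^{\rm can}$ be the minimax value of $\mathbb E\|\widehat q-q_x\|_2^2$. Let $\mathfrak S_Q^{\rm any}\le\mathfrak S_Q^{\rm can}$ be the minimax value of $\mathbb E\operatorname{dist}(\widehat q,\partial f(x))^2$.

**Theorem 1 (Sharp sensing law).** *If $Q\ge(nM_x+e^{bR})/\min\{1,bR\}^2$, then*

$$\mathfrak S_Q^{\rm any}\ge\frac{M_x+e^{bR}}{1024\,b^2Q}.$$

*If $Q\ge Q_0(n,b,R)$, then $\mathfrak S_Q^{\rm can}\le C(M_x+e^{bR})/(b^2Q)$.*

*Idea.* The hard functions have a unique subgradient at $x$ and expose one block per queried set. The estimator compares each set with a reference of similar value, so only comparisons between references saturate. Proof in Appendix A.1.

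Our $Q_0$ is exponential in $n$. For fixed $b,R$, the earlier $O_{b,R}(M_x/Q)$ estimator already matches the lower bound throughout its range.

### 4.2 An unknown link

**Proposition 2 (Two obstructions).** *For some $\Lambda$, two instances with links in $\mathcal C_\Lambda$ have identical response laws on all duels, but unique subgradients that are not proportional. Moreover, any method that only duels sets differing in one element has worst-case expected excess at least $1/7$ over this class, at every budget and already for $n=3$.*

The second statement covers the adjacent-prefix method of Sho & Ito (2026). An optimizer for unknown links must compare distant sets, and it cannot rely on recovering a subgradient.

## 5 ONE CURVE FOR EVERY LINK

### 5.1 Three ingredients

We first write the inverse link as an unknown linear combination of known features.

**Lemma 3 (Link features).** *For every $\Lambda$ and $T$ there are $d=O(T)$, a $C^1$ map $\psi:[-1,1]\to\mathbb R^d$, scales $\tau_j>0$ with $\sum_j\tau_j^2\le10^{-2}$, and a finite list of centers $\mathcal A_\Lambda\subset[-C_\Lambda,C_\Lambda]^d$ of length independent of $T$, such that:*

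*(a) $\sum_j|\psi_j(\mu)|/\tau_j\le|\mu|/(10\Lambda)$.*

*(b) $\|\psi'(\mu)-\psi'(\mu')\|_1\le|\mu-\mu'|^{1/4}$.*

*(c) Each $\rho\in\mathcal C_\Lambda$ has $a\in\mathbb R^d$ and $a^0\in\mathcal A_\Lambda$ with $\|a-a^0\|_2\le10^{-2}$ and $|\langle a,\psi(\rho(\Delta))\rangle-\Delta|\le C_\Lambda/T$ for all $|\Delta|\le1$.*

**Lemma 4 (Unbiased features).** *From independent signs of mean $\mu$ one can form $\widehat\psi$ with $\mathbb E\widehat\psi=\psi(\mu)$ and $\mathbb E\|\widehat\psi\|_1^2\le C$. The number of signs is drawn in advance and has mean at most $14$.*

Next we need a rounding rule that can be differentiated. Fix $L\in\{2,3,\dots,\infty\}$. Put $J_L=L$ for finite $L$, and $J_\infty=n$. Let $\xi_i\in[0,1]$ be independent with distribution function $p(u)=\sin^2(\pi u/2)$. For uniform $t\in[0,1]$, let $P_y$ be the law of

$$\{i:(1-1/L)y_i+\xi_i/L\ge t\}.$$

Coordinates closer than about $1/L$ are ordered randomly, so this is a smooth form of tying them.

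For $v=(z,x)\in\mathbb R\times\mathbb R^n$ with $z>0$, let $y(v)$ be $x/z$ clipped to the cube, and set $\nu_A(v)=zP_{y(v)}(A)$. Set $\nu_A(v)=0$ when $z\le0$. We use the norm $|v|^2=nz^2+\|x\|_2^2$ with dual $|\cdot|_*$, and write $s^\star=(1,\mathbf 1_{S^\star})$.

**Lemma 5 (Homogeneous rounding).** *Each $\nu_A$ is Lipschitz. There are explicit vectors $g_A(v),r(v)\in\mathbb R^{n+1}$, independent of $F$ and zero when $z\le0$, such that:*

*(a) $\langle g_A(v),v\rangle=\nu_A(v)$ and $\langle r(v),v\rangle\ge0$. For smooth $v:\mathbb R^d\to\mathbb R^{n+1}$, we have $\partial_j(\nu_A\circ v)=\langle g_A(v),\partial_jv\rangle$ almost everywhere.*

*(b) If $z>0$, then $\sum_A\langle g_A(v),s^\star\rangle=1$ and*

$$\sum_A\operatorname{exc}(A)\langle g_A(v),s^\star\rangle+\langle r(v),s^\star\rangle\le1/L.$$

*(c) Without duels, one can sample $(A,G)$ with $\mathbb E[G\mathbf 1\{A=S\}]=g_S(v)$ for all $S$ and $\mathbb E|G|_*^2+|r(v)|_*^2\le CnJ_L$.*

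### 5.2 Descent on functions

The iterate will be a function of an auxiliary variable $\theta\in\mathbb R^d$. The coordinates of $\theta$ are independent, with densities proportional to $e^{-|\theta_j|/\tau_j}$. Let $\mathcal H$ be the Hilbert space of entire functions

$$h(\theta)=\sum_{m\in\mathbb N_0^d}h_m\frac{\theta^m}{m!},\qquad \|h\|^2=\sum_mh_m^2<\infty.$$

Give $v=(z,x)\in\mathcal H^{n+1}$ the norm $\|v\|^2=n\|z\|^2+\sum_i\|x_i\|^2$. For a center $a^0$ and $w\in\mathbb R^d$, define

$$\mathcal D_wv=\langle a^0,w\rangle v+\sum_jw_j\partial_jv.$$

This known operator acts on $u(\theta)=e^{\langle a-a^0,\theta\rangle}$ by $\mathcal D_wu=\langle a,w\rangle u$. With $w=\psi(\rho(\Delta))$, it multiplies $u$ by the true gap $\Delta$, up to the error in Lemma 3(c).

**Algorithm 1.** The inputs are $n$, $T\ge28$, $L$, $\Lambda$ and $a^0$. Set $K=\lfloor T/28\rfloor$, $\eta=(J_LK)^{-1/2}$ and $v_1=(1,0)$. Draw the $K$ sample counts of Lemma 4 in advance, conditioned on their sum being at most $T$. For $t=1,\dots,K$:

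1. Draw independent $\theta,\theta'$. If $z_t(\theta)\le0$ or $z_t(\theta')\le0$, put $\mathcal L_t=0$ and go to step 4.
2. Draw $(A,G)$ from Lemma 5 at $v_t(\theta)$. Independently draw $B\sim P_{y(v_t(\theta'))}$.
3. Form $\widehat\psi$ from duels of $(A,B)$, and define the linear functional
$$\mathcal L_t(v)=z_t(\theta')\big[\langle G,(\mathcal D_{\widehat\psi}v)(\theta)\rangle+\langle r(v_t(\theta)),v(\theta)\rangle\big].$$
4. Let $v_{t+1}$ be the projection of $v_t-\eta\nabla\mathcal L_t$ onto $\{v:\|z-1\|\le1/50\}$.

Finally choose $t\in[K]$ uniformly, draw $\theta$ until $z_t(\theta)\ge1/2$, and output a sample from $P_{y(v_t(\theta))}$.

The reproducing kernel is $\prod_j\sum_k(\theta_j\theta_j')^k/k!^2$. A run therefore needs only polynomially many arithmetic operations and evaluations of fixed special functions, in expectation. The full method tries the pairs $(\Lambda,a^0)$ with decreasing budgets and selects among their outputs.

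**Theorem 6 (The curve without the link).** *There is an algorithm with inputs $n,T,L$ that uses at most $T$ duels on every path. For every $\Lambda$, every $\rho\in\mathcal C_\Lambda$ and every $F$ of range at most one, it satisfies*

$$\mathbb E\operatorname{exc}(\widehat S)\le C_\Lambda\,n\sqrt{\frac{J_L}{T}}+\frac CL.$$

*A choice of $L$ depending only on $n$ and $T$ gives*

$$\mathbb E\operatorname{exc}(\widehat S)\le C_\Lambda\min\{n^{2/3}T^{-1/3},\ n^{3/2}T^{-1/2}\}.$$

*Idea.* The comparator $u\,s^\star$ sees the true gaps, so submodularity makes its expected loss negative in proportion to the current excess. For the iterate itself, integration by parts removes the derivatives. What remains is an antisymmetric term, which cancels, and a smaller multiple of the excess. Low regret then forces the excess to be small. Proof in Appendix A.6.

## 6 THE LIMIT AT LARGE BUDGETS

The constant in Theorem 6 is exponential in a power of $\Lambda$. At large budgets it can be removed from the error.

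Let $\mathfrak R_T(\rho)$ be the minimax expected excess with $T$ duels and known link $\rho$. Let $\mathfrak V_T$ be the minimax expected excess for submodular $V:2^{[n]}\to[-1,1]$ with $T$ value queries, where a query $S$ returns a sign of mean $V(S)$.

**Theorem 7 (Duels and values are equivalent).** *Let $T\ge C_\Lambda n^{40}$. One algorithm, given $n,T,\Lambda$, uses at most $T$ duels and satisfies, for all $\rho\in\mathcal C_\Lambda$,*

$$\rho'(0)\,\mathbb E\operatorname{exc}(\widehat S)\le2\mathfrak V_{\lfloor T/2\rfloor}+T^{-1/2}.$$

*Conversely, every $\rho\in\mathcal C_\Lambda$ satisfies $\mathfrak V_{2T}\le4\rho'(0)\mathfrak R_T(\rho)+T^{-1/2}$.*

*Idea.* Theorem 6 finds a lattice of sets that contains a minimizer and on which $F$ is nearly constant. On that lattice every link is nearly linear. Proof in Appendix A.7.

Thus $4T$ duels with an unknown link give error at most $8\mathfrak R_T(\rho)+3/(\rho'(0)\sqrt T)$.

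**Corollary 8 (No saturation in the leading term).** *For the sigmoid link with slope $b$, range $R$ and $T\ge C_{bR}n^{40}$, the minimax excess is at most*

$$\frac{C}{b\sqrt T}\min\big\{n^{3/2},\ n^{1+1/\sqrt8}\log^C(nT)\big\}.$$

The exponent $1+1/\sqrt8<1.354$ is due to Obozov et al. (2026), and that branch makes no claim about running time.

## 7 CONCLUSION

Reconstructing a direction costs $M_x+e^{bR}$ under a known sigmoid link and is impossible under an unknown one. Minimization retains the known-link curve for every link with a positive Lipschitz derivative. After a polynomial burn-in, only the slope at zero matters. We do not determine the dimension dependence of $\mathfrak V_T$, and we have not optimized the budget thresholds.

## A PROOFS

### A.1 THE SENSING LAW (THEOREM 1)

**The tie term.** Assume $n\ge2$, since otherwise $M_x\le e^{bR}$. Label the elements so that $B_1,B_2,\dots$ are consecutive intervals, and let $H_j=B_1\cup\dots\cup B_{j-1}$. For $\lambda\ge0$, put

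$$F_\lambda(S)=-\sum_j\sum_{i\in B_j}\lambda_i\mathbf 1\{S\supseteq H_j\cup\{i\}\}.$$

This function is submodular with range $\|\lambda\|_1$. Every greedy vector at $x$ equals $-\lambda$, so $\partial f(x)=\{-\lambda\}$. If $B_j$ is the first block not contained in $S$, then $F_\lambda(S)=-\lambda(H_j\cup(S\cap B_j))$.

Assign the pair $(2k-1,2k)$ to group $j$ when $2k\in B_j$. Let group $j$ have $n_j$ pairs, and put $W=\sum_j\sqrt{n_j}\ge1$. If $n_j\ge1$, then $|B_j|\le3n_j$. If $n_j=0$, then $|B_j|=1$, and either $j=1$ or $n_{j-1}\ge1$. Hence $W\le\sqrt{M_x}\le\sqrt3W+W+1\le4W$.

For pair $k$ in group $j$, take an independent uniform sign $\omega_k$ and set

$$(\lambda_{2k-1},\lambda_{2k})=\delta_j(1+\omega_k,1-\omega_k),\qquad \delta_j^2=\frac{W}{8b^2Q\sqrt{n_j}}.$$

An unpaired element gets weight zero. Cauchy–Schwarz gives $\|\lambda\|_1\le\sqrt nW/(2b\sqrt Q)\le R$.

A set whose first incomplete block is $B_j$ has a value depending only on the signs in groups $j$ and $j+1$. Each duel therefore involves at most four groups. Let $Q_j$ be the expected number of duels involving group $j$, averaged over $\omega$. Then $\sum_jQ_j\le4Q$.

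Flipping one sign in group $j$ changes a gap by at most $4\delta_j$. We have $\operatorname{kl}(\sigma(u)\|\sigma(u'))\le(u-u')^2/8$. The chain rule for divergence, Pinsker and Jensen bound the average total variation under this flip by $b\delta_j\sqrt{Q_j}$. Decode each sign from the nearer of the two possible values of its pair. A wrong sign forces squared error at least $2\delta_j^2$. Using $1-u\ge(1-u^2)/2$, the Bayes risk is at least

$$\sum_jn_j\delta_j^2\big(1-b\delta_j\sqrt{Q_j}\big)\ge\frac12\sum_jn_j\delta_j^2(1-b^2\delta_j^2Q_j)\ge\frac{W^2}{32b^2Q}\ge\frac{M_x}{512b^2Q}.$$

**The saturation term.** Take $F(S)=\lambda\mathbf 1\{1\in S\}$ with $\lambda\in\{R,R-\delta\}$ and $\delta^2=e^{bR}/(4b^2Q)$. The subgradient is unique, and $\delta\le\min\{R,1/b\}$. Since $\sigma'(u)\le e^{-|u|}$, the transcript divergence is at most $Qb^2\delta^2e^{1-bR}/2<1/2$. Any test has average error probability at least $1/4$. The risk is therefore at least $\delta^2/16=e^{bR}/(64b^2Q)$. The larger of the two terms gives the lower bound.

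**The estimator.** Normalize $F(\varnothing)=0$. Spend at most $Q/4$ duels comparing all sets equally often with $\varnothing$. By Hoeffding's inequality, inversion gives a table $\widetilde F$ with $\|\widetilde F-F\|_\infty\le Q^{-1/3}/b$, except with probability $o(1/Q)$ uniformly in $F$. We project the final estimate onto the ball of radius $2R$, so failure contributes $o(1/Q)$. Condition on success.

Draw a uniform $U\in[0,1]$ and place $A$ in bin $\lfloor b\widetilde F(A)+U\rfloor$. Choose a representative of each nonempty bin. Join every other set to its representative by a *leaf edge*, and join consecutive representatives by *ladder edges*. Root this tree at the lowest representative.

By (1), $q_x=\sum_\epsilon w_\epsilon\Delta_\epsilon$. Here $\Delta_\epsilon$ is the gap along edge $\epsilon$, directed away from the root, and $w_\epsilon$ sums $\ell_A$ over the sets that $\epsilon$ separates from the root. Let $\widetilde\Delta_\epsilon$ be the corresponding gap of $\widetilde F$, and put

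$$s_\epsilon=e^{b|\widetilde\Delta_\epsilon|/2},\qquad \Sigma=\sum_\epsilon\|w_\epsilon\|_2s_\epsilon,\qquad N_\epsilon=1+\Big\lfloor\frac{Q\|w_\epsilon\|_2s_\epsilon}{2\Sigma}\Big\rfloor.$$

Duel each edge $N_\epsilon$ times, which fits the budget for large $Q$. From its win rate $\widehat p_\epsilon$, form

$$\widehat\Delta_\epsilon=\widetilde\Delta_\epsilon+\frac{\widehat p_\epsilon-\sigma(b\widetilde\Delta_\epsilon)}{b\sigma'(b\widetilde\Delta_\epsilon)}.$$

We have $|\sigma''|\le\sigma'$ and $e^{-|u|}/4\le\sigma'(u)\le e^{-|u|}$. These conditionally independent estimates thus have bias at most $CQ^{-2/3}/b$ and variance at most $Cs_\epsilon^2/(b^2N_\epsilon)$. Consequently $\sum_\epsilon w_\epsilon\widehat\Delta_\epsilon$ has mean squared error at most $C\Sigma^2/(b^2Q)+o(1/Q)$.

By (1), leaf edges contribute at most $C\sqrt{M_x}$ to $\Sigma$. For a ladder edge, let $h_\epsilon\ge1$ be the difference of its bin indices. Let $X_\epsilon$ be the average number of times a prefix chain sorting $x$ crosses between its two sides. The vector $w_\epsilon$ averages the greedy vectors of a zero-one function, so $\|w_\epsilon\|_2^2\le X_\epsilon$.

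The sum $\sum h_\epsilon X_\epsilon$ is the average total variation of the bin index along a chain. Its mean over $U$ is at most $2bR+2nQ^{-1/3}\le2bR+1$. Also $\sum h_\epsilon\le h_0:=bR+2$, and $e^h/h^2\le2e^{h_0}/h_0^2$ on $[1,h_0]$. Summing over ladder edges,

$$\mathbb E_U\Big(\sum\|w_\epsilon\|_2s_\epsilon\Big)^2\le\mathbb E_U\Big[\sum h_\epsilon X_\epsilon\cdot\sum\frac{e^{h_\epsilon+1}}{h_\epsilon}\Big]\le(2bR+1)\frac{2e^{h_0+1}}{h_0}\le Ce^{bR}.$$

Hence $\mathbb E_U\Sigma^2\le C(M_x+e^{bR})$. □

### A.2 THE OBSTRUCTIONS (PROPOSITION 2)

Let $\widetilde\rho$ be a sigmoid link and $\rho=\widetilde\rho\circ\gamma$, where $\gamma$ is smooth and odd with positive derivative. We compare $(F,\rho)$ with $(\widetilde F,\widetilde\rho)$.

First take modular $F,\widetilde F$ with weights $(1,3)/4$ and $(1,4)/5$. Their corresponding positive gaps are $(1,2,3,4)/4$ and $(1,3,4,5)/5$. Choose $\gamma$ to map the first list to the second. All duels then have identical laws.

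Next let $n=3$. At cardinalities $0,1,2,3$, give $F$ the values $(0,\frac13,\frac23,-\frac13)$ and $\widetilde F$ the values $(0,\frac12,1,\frac14)$. Both are submodular. Choose $\gamma(\frac13)=\frac12$ and $\gamma(1)=\frac34$, so that one-element duels have identical laws. A method returning $[3]$ with probability $\beta$ has expected excess at least $(1-\beta)/3$ on $F$ and at least $\beta/4$ on $\widetilde F$. One of these is at least $1/7$. □

### A.3 LINK FEATURES (LEMMA 3)

Extend $c=\rho^{-1}$ to $\mathbb R$ along its endpoint tangents. Then $c(0)=0$, $|c'|\le\Lambda$, and $c'$ is $\Lambda^4$-Lipschitz.

Let $\chi$ be the centered cubic B-spline. It is nonnegative, $C^2$ and supported on $[-2,2]$. Its integer translates sum to one, and $\chi(u)=\frac18\sum_{i=-2}^2\binom4{i+2}\chi(2u-i)$. The function $c_s(\mu)=\sum_kc(k2^{-s})\chi(2^s\mu-k)$ is within $2\Lambda2^{-s}$ of $c$.

With $h=2^{-s}$, the refinement identity gives $c_s-c_{s-1}=\sum_k\alpha_{s,k}\chi(2^s\cdot-k)$, where

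$$\alpha_{s,k}=\begin{cases}\frac18[2c(kh)-c(kh-2h)-c(kh+2h)],&k\text{ even},\\[2pt] \frac12[2c(kh)-c(kh-h)-c(kh+h)],&k\text{ odd}.\end{cases}$$

Put $\alpha_{0,k}=c(k)$. Only indices $|k|\le2^s+1$ matter on $[-1,1]$, and they satisfy $|\alpha_{s,k}|\le C\Lambda^44^{-s}$. For these indices define

$$\psi_{s,k}(\mu)=\varepsilon2^{-5s/4}[\chi(2^s\mu-k)-\chi(-k)],\qquad a_{s,k}=\frac{2^{5s/4}\alpha_{s,k}}{\varepsilon},\qquad \tau_{s,k}=\frac{2^{-s/8}}{40(1+|k|)}.$$

Summation gives $\sum\tau_{s,k}^2\le10^{-2}$.

We claim that $(1+|k|)|\chi(u-k)-\chi(-k)|\le C|u|$. For $|k|\le3$ this is Lipschitz continuity. For larger $|k|$, the left side vanishes unless $|u|\ge|k|-2$. At most seven features per scale are nonzero at any $\mu$, so

$$\sum_{s,k}|\psi_{s,k}(\mu)|/\tau_{s,k}\le C\varepsilon|\mu|\sum_s2^{-s/8}.$$

At most four derivatives per scale are nonzero at any point, so

$$\|\psi'(\mu)-\psi'(\mu')\|_1\le C\varepsilon\sum_s2^{-s/4}\min\{1,2^s|\mu-\mu'|\}\le C\varepsilon|\mu-\mu'|^{1/4}.$$

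Taking $\varepsilon$ to be a small universal multiple of $1/\Lambda$ proves (a) and (b).

All coefficient sequences lie in the box $|a_{s,k}|\le C_\Lambda2^{-3s/4}$. This box is compact in $\ell_2$, because $\sum_s2^s2^{-3s/2}<\infty$. Take a finite $10^{-2}$-net of it, for instance a grid on the first few scales. Then truncate the features, coefficients and net at scale $s_1=\lceil\log_2T\rceil$. This gives $\langle a,\psi(\mu)\rangle=c_{s_1}(\mu)-c_{s_1}(0)$, which is within $4\Lambda/T$ of $c(\mu)$. □

### A.4 UNBIASED FEATURES (LEMMA 4)

We follow Blanchet & Glynn (2015). Draw $N\ge1$ with probabilities $p_k=(2^{9/8}-1)2^{-9k/8}$, so that $\mathbb E2^N<14$. Take $2^N$ signs, with average $\bar Y$ and half-sample averages $\bar Y',\bar Y''$. Set

$$\widehat\psi=\psi(Y_1)+\frac{\psi(\bar Y)-\frac12\psi(\bar Y')-\frac12\psi(\bar Y'')}{p_N}.$$

Lemma 3(a) gives $\|\psi\|_1\le1$. By Lemma 3(b), the numerator has $\ell_1$ norm at most $|\bar Y'-\bar Y''|^{5/4}$. Given $N=k$, its second moment is at most $(\mathbb E|\bar Y'-\bar Y''|^4)^{5/8}\le C2^{-5k/4}$. Thus $\mathbb E\|\widehat\psi\|_1^2\le2+C\sum_k2^{-k/8}$. The mean telescopes to the limit of $\mathbb E\psi(\bar Y)$ as the sample size grows, which is $\psi(\mu)$. □

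### A.5 HOMOGENEOUS ROUNDING (LEMMA 5)

**Sampling derivatives.** We first construct $(A,\omega,\zeta)$ with

$$\mathbb E[\omega\mathbf 1\{A=S\}]=P_y(S),\qquad \mathbb E[\zeta\mathbf 1\{A=S\}]=\nabla P_y(S),\qquad \mathbb E[\omega^2+\|\zeta\|_2^2]\le CnJ_L.$$

For finite $L$, extend $p$ by zero and one outside $[0,1]$, which gives a $C^1$ function. Given $t$, elements enter $A\sim P_y$ independently with probabilities $p(u_i)$, where $u_i=(L-1)y_i+1-Lt$. Take $\omega=1$ and

$$\zeta_i=(L-1)p'(u_i)\frac{\mathbf 1\{i\in A\}-p(u_i)}{p(u_i)(1-p(u_i))},$$

with $\zeta_i=0$ if $u_i\notin(0,1)$. Differentiating the product law gives the mean. Since $p'^2=\pi^2p(1-p)$ and $\Pr(0<u_i<1)=1/L$, we have $\mathbb E\zeta_i^2\le\pi^2L$.

For $L=\infty$, sort $y$ with a fixed tie-breaking rule, obtaining an order $\pi$ and prefixes $S_k$. Then $P_y(S_k)=y_{\pi_k}-y_{\pi_{k+1}}$, where $y_{\pi_0}=1$ and $y_{\pi_{n+1}}=0$. Other sets have probability zero. Let $\nabla P_y$ denote the gradient of these affine expressions. Choose $k\in\{0,\dots,n\}$ uniformly, and take $A=S_k$ and $(\omega,\zeta)=(n+1)(P_y(A),\nabla P_y(A))$.

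**The vectors.** For $z>0$, let $y=y(v)$ and $I=\{i:0\le x_i\le z\}$. A subscript $I$ sets the other coordinates to zero. Define

$$g_A(v)=\big(P_y(A)-\langle\nabla_IP_y(A),y\rangle,\ \nabla_IP_y(A)\big),\qquad G=(\omega-\langle\zeta_I,y\rangle,\ \zeta_I),$$

$$\langle r(v),(z',x')\rangle=\sum_{i:x_i>z}(x_i'-z')-\sum_{i:x_i<0}x_i'.$$

Then $|G|_*^2\le2\omega^2/n+3\|\zeta\|_2^2$ and $|r|_*^2\le2n$, which proves (c).

The first two statements of (a) follow by substitution. The function $\nu_A$ is locally Lipschitz on $z>0$ and satisfies $0\le\nu_A\le z_+$. Split its domain into finitely many Borel sets according to the sign of $z$, the clipping pattern and the order. On each, $\nu_A$ agrees with a $C^1$ function whose gradient there is the bounded vector $g_A$. Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. Hence $\nu_A$ is globally Lipschitz. Applying the same fact after composition with $v(\theta)$ gives the chain rule.

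For (b), the identity follows from $\sum_AP_y(A)=1$. Put

$$\phi(y)=\sum_AP_y(A)\operatorname{exc}(A)=\mathbb Ef((1-1/L)y+\xi/L)-\min F.$$

This function is convex, with $\phi(y^\star)\le1/L$ at $y^\star=\mathbf 1_{S^\star}$. Its subgradient $q=\sum_A\nabla P_y(A)\operatorname{exc}(A)$ is $(1-1/L)$ times an average of greedy vectors, so $\|q\|_\infty\le1$. The left side of the inequality in (b) equals

$$\phi(y)+\sum_{i\in I}q_i(y_i^\star-y_i)-\sum_{i\notin I}|y_i^\star-y_i|\le\phi(y)+\langle q,y^\star-y\rangle\le1/L.\qquad\square$$

### A.6 THE CURVE (THEOREM 6)

Fix $\rho\in\mathcal C_\Lambda$. Take $a,a^0$ from Lemma 3(c), and call its approximation error $\iota\le C_\Lambda/T$. We first analyze Algorithm 1 with this center and with unconditioned sample counts.

**Step 1, the function space.** Let $\Phi(\theta)=(\theta^m/m!)_m$. Then $|h(\theta)|\le\|h\|\|\Phi(\theta)\|$. Differentiation shifts coefficients, so $\|\partial_jh\|\le\|h\|$. From $\mathbb E\theta_j^{2k}=(2k)!\tau_j^{2k}$ we get

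$$\mathbb E\|\Phi(\theta)\|^2=\prod_j\sum_k\binom{2k}k\tau_j^{2k}=\prod_j(1-4\tau_j^2)^{-1/2}\le2.$$

The positive function $u=e^{\langle a-a^0,\cdot\rangle}$ has coefficients $(a-a^0)^m$. Hence

$$\|u-1\|^2=\prod_j\big(1-(a_j-a_j^0)^2\big)^{-1}-1\le2\cdot10^{-4}.$$

So $v^\star=u\,s^\star$ is feasible, and $\|v_1-v^\star\|^2\le2n$. Every $h$ with $\|h-1\|\le1/50$ has $\mathbb E(h-1)^2\le10^{-3}$. For every feasible $z$, it follows that

$$\mathbb Ez_+\le1.1,\quad \mathbb Eu\le1.1,\quad \mathbb Ez^2\le2,\quad \Pr(z\ge\tfrac12)\ge0.99,\quad \mathbb E[u\mathbf 1\{z>0\}]\ge0.9.\tag{2}$$

**Step 2, regret.** The norm of the functional $\mathcal L_t$ is at most

$$z_t(\theta')_+\,\|\Phi(\theta)\|\,\big[(1+\|a^0\|_\infty)\|\widehat\psi\|_1|G|_*+|r|_*\big].$$

Apply Lemma 4 conditionally on all earlier draws, then Lemma 5(c), then the independence of $\theta$ and $\theta'$. The second moment is at most $C_\Lambda nJ_L$. The projected-gradient inequality gives

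$$\mathbb E\sum_{t=1}^K[\mathcal L_t(v_t)-\mathcal L_t(v^\star)]\le\frac n\eta+\frac\eta2KC_\Lambda nJ_L\le C_\Lambda n\sqrt{J_LK}.\tag{3}$$

**Step 3, the loss of the iterate.** Condition on $v_t$, and write

$$\bar\nu_A=\mathbb E\nu_A(v_t(\theta)),\qquad \bar z=\sum_A\bar\nu_A\le1.1,\qquad \mathcal E_t=\sum_A\bar\nu_A\operatorname{exc}(A).$$

Put $\Delta_{AB}=F(A)-F(B)$ and $\psi_{AB}=\psi(\rho(\Delta_{AB}))$. By Lemmas 4 and 5(c), the conditional mean of $\mathcal L_t(v)$ is

$$\bar{\mathcal L}_t(v)=\sum_B\bar\nu_B\,\mathbb E\Big[\sum_A\langle g_A(v_t),\mathcal D_{\psi_{AB}}v\rangle+\langle r(v_t),v\rangle\Big],\tag{4}$$

where all functions are evaluated at $\theta$.

Let $h_A=\nu_A\circ v_t\ge0$. Lemma 5(a) gives $\langle g_A(v_t),\mathcal D_wv_t\rangle=\mathcal D_wh_A$ almost everywhere. The function $h_A$ is locally Lipschitz. It and its derivatives are bounded by a multiple of $\|\Phi\|$, so they are integrable. Integration by parts gives $\mathbb E\partial_jh_A=\mathbb E[h_A\operatorname{sign}\theta_j]/\tau_j$, and therefore $|\mathbb E\partial_jh_A|\le\bar\nu_A/\tau_j$.

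Since $|\rho(\Delta)|\le\Lambda|\Delta|$, Lemma 3(a) bounds both $\sum_j|\psi_{AB,j}|/\tau_j$ and $|\langle a-a^0,\psi_{AB}\rangle|$ by $|\Delta_{AB}|/10$. Thus

$$\mathbb E\,\mathcal D_{\psi_{AB}}h_A\ge\bar\nu_A\big(\Delta_{AB}-\tfrac15|\Delta_{AB}|-\iota\big).$$

Antisymmetry gives $\sum_{A,B}\bar\nu_A\bar\nu_B\Delta_{AB}=0$. Also $|\Delta_{AB}|\le\operatorname{exc}(A)+\operatorname{exc}(B)$ and $\langle r(v_t),v_t\rangle\ge0$. Substituting in (4),

$$\bar{\mathcal L}_t(v_t)\ge-\tfrac25\bar z\,\mathcal E_t-\bar z^2\iota\ge-\tfrac12\mathcal E_t-2\iota.\tag{5}$$

**Step 4, the loss of the comparator.** We have $\mathcal D_{\psi_{AB}}v^\star=\langle a,\psi_{AB}\rangle u\,s^\star$. By Lemma 5(c), $\sum_A|\langle g_A,s^\star\rangle|\le|s^\star|\,\mathbb E|G|_*\le Cn\sqrt{J_L}$. Replacing $\langle a,\psi_{AB}\rangle$ by $\operatorname{exc}(A)-\operatorname{exc}(B)$ therefore changes (4) by at most $C\iota n\sqrt{J_L}$. Lemma 5(b) and (2) now give

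$$\begin{aligned}\bar{\mathcal L}_t(v^\star)&\le\mathbb E[u\mathbf 1\{z_t>0\}]\sum_B\bar\nu_B\Big(\frac1L-\operatorname{exc}(B)\Big)+C\iota n\sqrt{J_L}\\&\le\frac2L-0.9\,\mathcal E_t+C\iota n\sqrt{J_L}.\end{aligned}\tag{6}$$

Combining (3), (5) and (6),

$$\frac1K\sum_t\mathbb E\mathcal E_t\le C_\Lambda n\sqrt{J_L/T}+5/L.$$

By (2), an output drawn from $v_t$ has expected excess at most $2\mathcal E_t/0.99$. The total sample count has mean at most $T/2$, so it is at most $T$ with probability at least $1/2$. Conditioning on this event at most doubles the expected excess. This proves the bound for the correct center.

**Step 5, selecting the center.** List all pairs $(\Lambda,a^0)$ by increasing $\Lambda$, with indices $k=1,2,\dots$. The correct pair has an index $k^\star\le C_\Lambda$. For each $k$ with $T_k=\lfloor T/(4k^2)\rfloor\ge28$, run Algorithm 1 with budget $T_k$ to obtain $S_k$. Then duel $(S_k,\varnothing)$ another $T_k$ times. The total cost is below $T$. If no index qualifies, return $\varnothing$. If $k^\star$ does not qualify, then $T\le C_\Lambda$ and the theorem is trivial.

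The average response $\widehat\mu_k$ has conditional mean $\mu_k=\rho(F(S_k)-F(\varnothing))$ and variance at most $8k^2/T$. Return the candidate $\widehat k$ minimizing $\widehat\mu_k+k^4/\sqrt T$. Then

$$(\mu_{\widehat k}-\mu_{k^\star})_+\le|\widehat\mu_{k^\star}-\mu_{k^\star}|+\frac{(k^\star)^4}{\sqrt T}+\sum_k\Big(\mu_k-\widehat\mu_k-\frac{k^4}{\sqrt T}\Big)_+.$$

Since $(X-c)_+\le X^2/(4c)$ for $c>0$, the $k$th summand has mean at most $2/(k^2\sqrt T)$. As $\rho'\ge1/\Lambda$, selection adds at most $C_\Lambda/\sqrt T$ to the expected excess.

For the second bound, take $L=\max\{2,\lceil(T/n^2)^{1/3}\rceil\}$ when $T\le n^5$, and $L=\infty$ otherwise. For $T<n^2$ the bound is trivial. □

### A.7 DUELS AND VALUES (THEOREM 7 AND COROLLARY 8)

Put $\delta=T^{-2/5}$.

**Step 1, a nearly flat lattice.** Add a symbol $\top$ belonging to every set and a symbol $\bot$ belonging to none. Consider pairs of distinct $i\in[n]\cup\{\top\}$ and $j\in[n]\cup\{\bot\}$. Say that $S$ *separates* $(i,j)$ if $i\in S$ and $j\notin S$.

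Minimizing over the sets that separate a pair is a submodular problem on at most $n$ elements. For each pair, run Theorem 6 on this problem $O(\log T)$ times, each with budget $C_\Lambda n^3/\delta^2$. For every resulting candidate $S$, estimate $\rho(F(S)-F(\varnothing))$ to within $\delta$. Keep the candidates whose estimates are within $(\Lambda+2)\delta$ of the smallest. The cost is at most $C_\Lambda n^5\delta^{-2}\log^2T\le T/2$.

By the Markov and Hoeffding inequalities, with probability at least $1-1/T$ all estimates are accurate and every pair separated by $S^\star$ has a candidate of excess at most $\delta$. On this event, such candidates are kept. Every kept candidate has excess at most $(1+\Lambda(\Lambda+4))\delta$.

Let $\mathcal R$ consist of all sets $S$ such that each pair separated by $S$ is separated by some kept candidate $S_{ij}$. This family is nonempty and closed under unions and intersections. On the good event it contains $S^\star$. Each member can be written as

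$$S=\bigcup_{i\in S\cup\{\top\}}\ \bigcap_{j\in([n]\setminus S)\cup\{\bot\}}S_{ij}.$$

Excess is nonnegative and submodular, so it is subadditive under both operations. Every member of $\mathcal R$ therefore has excess at most $\kappa/\Lambda$, for a known $\kappa=C_\Lambda n^2\delta$. Our assumption on $T$ ensures $\Lambda(n+1)\kappa\le1/4$.

**Step 2, extension to all sets.** We use the construction of Schrijver (2000). Let $S_+$ be the largest member of $\mathcal R$, and let $\bar S$ be the smallest member containing $S\cap S_+$. For a submodular $V$ of range at most $\kappa$ on $\mathcal R$, put

$$V^\sharp(S)=V(\bar S)+\kappa|\bar S\setminus S|=\big(V(\bar S)+\kappa|\bar S|\big)-\kappa|S\cap S_+|.$$

The function $V+\kappa|\cdot|$ is nondecreasing and submodular on $\mathcal R$. Also $\overline{A\cup B}=\bar A\cup\bar B$ and $\overline{A\cap B}\subseteq\bar A\cap\bar B$. Hence $V^\sharp$ is submodular. It satisfies $\min V^\sharp=\min_{\mathcal R}V$ and $V(\bar S)\le V^\sharp(S)$.

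**Step 3, values from duels.** Fix $S_0\in\mathcal R$ and let $V=\rho'(0)(F-F(S_0))$. Run a value algorithm whose risk is within $1/T$ of $\mathfrak V_{\lfloor T/2\rfloor}$. Answer its query $S$, with equal probabilities, by a duel of $(\bar S,S_0)$ or by a private sign of mean $\kappa|\bar S\setminus S|$. When it outputs $S$, return $\bar S$.

If the responses had mean exactly $V^\sharp(S)/2$, the expected excess in $V$ would be at most $2\mathfrak V_{\lfloor T/2\rfloor}+2/T$. By Taylor's theorem, the actual means differ from these by at most $C_\Lambda\kappa^2$. All means lie in $[-1/2,1/2]$, so the divergence per response is at most $C_\Lambda\kappa^4$. By Pinsker's inequality, the transcripts are within total variation $C_\Lambda\kappa^2\sqrt T$.

The returned set has excess at most $\kappa$ in $V$. Including the failure of Step 1, the additional loss is at most

$$C_\Lambda\kappa^3\sqrt T+\frac{\Lambda+2}T\le C_\Lambda n^6T^{-7/10}\le T^{-1/2}.$$

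**Step 4, duels from values.** Given a value instance $V$, put $F=V/2$. With equal probabilities, report a query of $A$ or the negative of a query of $B$. This is a duel for $F$ with the identity link, so Step 1 applies.

The function $F'=F^\sharp/(2\rho'(0))$ has range at most one. Run on it an algorithm for the known link $\rho$ whose risk is within $1/T$ of $\mathfrak R_T(\rho)$. Answer $(A,B)$, with equal probabilities, by an identity-link duel of $(\bar A,\bar B)$ or by a private sign of mean $\kappa(|\bar A\setminus A|-|\bar B\setminus B|)$.

The response has mean $\rho'(0)(F'(A)-F'(B))$, which is within $C_\Lambda n^2\kappa^2$ of $\rho(F'(A)-F'(B))$. Return $\bar S$ for the output $S$. The comparison of transcripts in Step 3 gives

$$\mathfrak V_{2T}\le4\rho'(0)\mathfrak R_T(\rho)+C_\Lambda n^2\kappa^3\sqrt T+C_\Lambda/T.$$

The last two terms total at most $C_\Lambda n^8T^{-7/10}$, which is at most $T^{-1/2}$ under our assumption on $T$. This proves Theorem 7.

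**The corollary.** The identity-link duels of Step 4 and Theorem 6 give $\mathfrak V_T\le Cn^{3/2}/\sqrt T$.

Theorem 1(a) of Obozov et al. (2026) states that $n^{2+1/\sqrt2}\varepsilon^{-2}\operatorname{polylog}(2+n/\varepsilon)$ unbiased evaluations of second moment at most one suffice to minimize a convex function on any convex body in $\mathbb R^n$ to expected error $\varepsilon$. Querying a random threshold set provides such an evaluation of the Lovász extension. Threshold rounding of the output then gives $\mathfrak V_T\le Cn^{1+1/\sqrt8}\log^C(nT)/\sqrt T$.

After rescaling to range one, the sigmoid link has $\rho'(0)=bR/2$. Apply Theorem 7 and multiply the error by $R$. □
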